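\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title[A pointwise nontrivial Maximum Principle]{A pointwise nontrivial Maximum Principle for the controlled Sweeping Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal control of a perturbed sweeping process with a closed target. The moving set is compact and is defined by finitely many $C^2$ inequalities with linearly independent active gradients. The dynamics is affine and the cost convex in the control, as is always the case after relaxation. We prove that every local minimizer satisfies a Maximum Principle whose multiplier $(\lambda(t),p(t))$ is nonzero at almost every time. The adjoint equation is restarted where its solution dies out, and on a closed set of contact times it is replaced by the condition that $p$ be normal to the boundary. No pointing, controllability or angle condition is required. For Mayer problems with smooth boundary and noncritical optimal endpoints, some minimizer has an adjoint vector $p$ which never vanishes. This answers a question of Arroud and Colombo. If the boundary is smooth and the maximizer of the Hamiltonian is unique and Lipschitz, we deduce that every reachable point is reached by an extreme-valued control of uniformly bounded variation. This fails at an acute corner.
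\end{abstract}
\maketitle

\section{Introduction}\label{intro}

In Moreau's sweeping process a point is confined to a moving set $C(t)\subset\R^n$, which pushes it in a normal direction whenever this is necessary. We consider the controlled version
\begin{equation}\label{SP}
\dot x(t)\in -N_{C(t)}(x(t))+f(t,x(t),u(t)),\qquad x(0)=x_0\in C(0),\qquad u(t)\in U,
\end{equation}
and the problem
\begin{equation}\label{P}\tag{$P$}
\text{minimize}\quad J=h(x(T))+\int_0^TL(t,x(t),u(t))\,dt\quad\text{subject to \eqref{SP} and }x(T)\in S .
\end{equation}

For an ordinary control system, a multiplier $(\lambda,p(t))$ which is nonzero at one time is nonzero at all times. The flow of \eqref{SP}, however, merges trajectories. Dually, the adjoint vector loses its normal component when it is integrated backward through a contact, and it may become zero. If $L=0$ or $\lambda=0$, the maximality condition is then empty at all earlier times. Arroud and Colombo \cite{AC}, who proved a Maximum Principle for the free endpoint Mayer problem under a pointing condition, met this phenomenon in their test example. In the remark closing \cite[Section 8]{AC} they asked for an adjoint vector which, on interior arcs, is as informative as the classical one.

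With a target the difficulty is more serious. Suppose that $S$ is a point of $\partial C(T)$. Take $\lambda=0$, $p=0$ on $[0,T)$, and let $p(T)$ be a unit normal. Then the adjoint equation, the transversality and maximality conditions, and the usual nontriviality condition $\lambda+|p(T)|>0$ hold for \emph{every} feasible process.

We address this degeneracy for compact sets defined by $m$ inequalities of class $C^2$ with independent active gradients, with $f$ affine and $L$ convex in $u$. There are three main results.

First, every local minimizer of \eqref{P} satisfies the maximality and complementarity conditions with a multiplier that is nonzero almost everywhere (Theorem \ref{main}). On an open set $O$, which contains all interior times, the multiplier consists of countably many solutions of the usual adjoint equation. Outside $O$ it is a combination of the active normals. For a smooth boundary, $O$ has full measure unless the trajectory spends positive time at boundary points where the velocity set is tangent to the moving boundary. One solution of the adjoint equation does not suffice in general (Example 1).

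Second, in a Mayer problem one wants $p$ itself to be nonzero. This is impossible for some minimizers (Example 2). We show that, if the boundary is smooth and the optimal endpoints are not critical for $h$ on $S$, it can be achieved for at least one minimizer (Theorem \ref{select}). In the presence of corners we obtain it on the interior arcs of some minimizer, and almost everywhere along every strict one if the velocity sets are not single points.

Third, for a smooth boundary the direction of the multiplier has bounded variation, with a bound independent of $h$, $S$ and $x_0$ (Theorem \ref{direction}). When the maximizer of the Hamiltonian is unique and Lipschitz, this gives a bang-bang theorem with a uniform bound on the variation of the control (Theorem \ref{bang}). At an acute corner, instead, all optimal controls may have infinite variation (Example 3).

Necessary conditions obtained by regularization go back to Brokate and Krej\v{c}\'{\i} \cite{BK} and to \cite{AC}. The pointing condition of \cite{AC} is absent from \cite{PFS1}, where an exponential penalty was introduced. Corners and endpoint constraints are treated in \cite{HP,PFS2,NZ} and most recently in \cite{BBR}, under a diagonal dominance condition on the Gram matrix of the active gradients. The paper \cite{BBR} also allows nonsmooth and nonconvex data and free end times, which we do not. In these works nontriviality is a single global condition, such as $(\lambda,p)\ne0$. Discrete approximations lead to other optimality systems \cite{CMN,HM}, with enhanced nontriviality under additional hypotheses. For classical state constraints, degeneracy is usually excluded through controllability assumptions, see \cite{AA}. We are not aware of an earlier pointwise nontriviality result for \eqref{P} which is free of such assumptions.

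From \cite{BK,AC} we take the scheme of the proof: regularize, write the classical conditions, and pass to the limit. The regularized flow is invertible, so its multipliers never vanish, but they have different orders of magnitude at different times. We pass to the limit at each of these orders separately, and show that the multiplier becomes normal wherever its order keeps changing. Our estimate at corners is a continuous-time counterpart of the absolute convergence of products of relaxed projections \cite{GT}. The selection of a trajectory on the boundary of the reachable set is in the spirit of Hukuhara's theorem (see \cite[Chapter 2]{AuCe}), and the passage from boundary to interior points is an argument familiar from \cite{Su}.

The results are stated in Section \ref{stat} and proved in Sections \ref{reg} to \ref{proofs}. Section \ref{ex} contains the examples.

\section{Preliminaries}\label{prelim}

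We write $r^\pm=\max\{\pm r,0\}$, and $\nabla$ denotes differentiation in $x$. For a closed set $S$, $N_S$ is the limiting normal cone. It has closed graph, and $x-\xi\in N_S(\xi)$ whenever $\xi$ is a point of $S$ nearest to $x$. We call $x\in S$ \emph{noncritical} if
\[
-\nabla h(x)\notin N_S(x).
\]
For $S=\R^n$ this means $\nabla h(x)\ne0$. At a noncritical point one has, by \cite[Theorem 6.14]{RW},
\begin{equation}\label{intersection}
N_{S\cap\{h\le h(x)\}}(x)\subset[0,\infty)\nabla h(x)+N_S(x).
\end{equation}

By Helly's theorem, a bounded sequence $p_k:[0,b]\to\R^n$ with uniformly bounded variation has a subsequence converging at every point to a $BV$ function $p$. Along it, $\int\<\varphi,dp_k\>\to\int\<\varphi,dp\>$ for every continuous $\varphi$.

Let $U$ be a compact convex subset of a Hilbert space. A \emph{control} is a measurable map $[0,T]\to U$. Controls form a weakly compact subset of $L^2$. If $\phi(t,u)$ is integrably bounded, measurable in $t$, and continuous and convex in $u$, then $\int\phi(t,u(t))\,dt$ is weakly lower semicontinuous, by Mazur's lemma. Hence, if $\phi$ is affine in $u$, then $u_k\rightharpoonup u$ implies $\phi(\cdot,u_k)\rightharpoonup\phi(\cdot,u)$ in $L^1$.

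The only necessary condition that we take for granted is the classical Maximum Principle for a free endpoint problem with data of class $C^1$ in $x$, see, e.g., \cite{Wa}.

\section{Standing assumptions and main results}\label{stat}

We assume throughout the following.
\begin{itemize}
\item[$(H_1)$] $C(t)=\{x:g_i(t,x)\le0,\ i=1,\dots,m\}$, with $g_i$ of class $C^2$ in $(t,x)$. The graph of $C$ over $[0,T]$ is compact. At each of its points the vectors $\nabla g_i(t,x)$ with $g_i(t,x)=0$ are linearly independent.
\item[$(H_2)$] $U$ is a nonempty compact convex subset of a Hilbert space.
\item[$(H_3)$] $f$, $L$, $\nabla f$, $\nabla L$ are measurable in $t$ and continuous in $(x,u)$. The map $f$ is affine and $L$ is convex in $u$. Near the graph of $C$, the maps $f$, $\nabla f$, $\nabla L$ are bounded and $|L|$ is bounded by an integrable function of $t$.
\item[$(H_4)$] $h$ is of class $C^1$ and $S$ is closed.
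\end{itemize}
We speak of a \emph{smooth boundary} when $m=1$. The letter $K$ denotes constants which do not depend on $h$, $S$, $x_0$, the control, or the regularization parameter.

\begin{rem}
A problem with a compact control set $U_0$ and arbitrary continuous dependence on the control takes this form after relaxation. Indeed, the probability measures on $U_0$ embed affinely in $\ell^2$ as a compact convex set. A global minimizer remains a minimizer after relaxation if $S=\R^n$, or if the sets $\{(f,L+r)(t,x,u):u\in U_0,\ r\ge0\}$ are convex. In these cases Theorem \ref{main} applies to the original problem.
\end{rem}

Each control $u$ generates a unique solution $x$ of \eqref{SP}, see Lemma \ref{primal}. We call $(x,u)$ a \emph{process} and denote by $R(t)$ the set of states reached at time $t$. Along a process we set
\[
\nu_i(t)=\nabla g_i(t,x(t)),\qquad Z_i=\{t:g_i(t,x(t))=0\}.
\]
Then $\dot x=f-\sum_i\eta_i\nu_i$, where the \emph{reactions} $\eta_i\ge0$ vanish outside $Z_i$. Local minimizers are understood with respect to the $L^2$ distance between controls. Global and strong local minimizers are of this type.

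We first record the usual conditions.

\begin{defn}\label{mult}
Let $I=[0,\sigma)$ with $\sigma\le T$, or $I=[0,T]$. A \emph{multiplier on $I$} for a process $(x,u)$ is a pair $(\lambda,p)$, where $\lambda\ge0$ is constant and $p\in BV_{\rm loc}(I;\R^n)$, with the following properties. Here
\begin{equation}\label{defa}
a=-\nabla f(t,x,u)^\top p+\lambda\nabla L(t,x,u)+\sum_i\eta_i\nabla^2g_i(t,x)\,p .
\end{equation}

\noindent$\bullet$ (adjoint equation) There are signed Radon measures $\mu_i$ on $I$, carried by $Z_i$, such that
\[
dp=a\,dt+\sum_i\nu_i\,d\mu_i .
\]

\noindent$\bullet$ (dissipation) $|p(t)|^2-|p(s)|^2\ge2\int_s^t\<p,a\>$ for all $s<t$ in $I$.

\smallskip
\noindent$\bullet$ (complementarity) For a.e. $t\in I$,
\begin{equation}\label{compl}
\eta_i(t)\<p(t),\nu_i(t)\>=0,\qquad i=1,\dots,m.
\end{equation}

\noindent$\bullet$ (maximality) For a.e. $t\in I$,
\begin{equation}\label{max}
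u(t)\ \text{ maximizes }\ v\mapsto\<p(t),f(t,x(t),v)\>-\lambda L(t,x(t),v)\ \text{ over }U.
\end{equation}
\end{defn}

\begin{defn}\label{complete}
An \emph{adjoint family} for $(x,u)$ consists of an open set $O\subset(0,T)$, containing every $t\in(0,T)$ with $x(t)\in\inte C(t)$, and of
\begin{itemize}
\item[(a)] for each component $(\tau,\sigma)$ of $O$, a multiplier $(\lambda,p)$ on $[0,\sigma)$ such that $\lambda+|p|$ vanishes on $[0,\tau)$ and is bounded away from zero on compact subsets of $(\tau,\sigma)$.
\end{itemize}
The family is \emph{complete} if, in addition,
\begin{itemize}
\item[(b)] for a.e. $t\notin O$ there is a unit vector $p(t)\in\operatorname{span}\{\nu_i(t):t\in Z_i\}$ for which \eqref{max} holds with $\lambda=0$.
\end{itemize}
A \emph{final value} of the family is a unit vector $(\lambda_T,p_T)$ which is the value at $T$ of a multiplier on $[0,T]$, whose restriction to $[0,T)$ is either zero or a positive multiple of one of the multipliers in (a).
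\end{defn}

Using on each component its own multiplier, a complete family defines a pair $(\lambda(t),p(t))$ which is nonzero and satisfies \eqref{max} for a.e. $t\in[0,T]$. Only a component with $\tau=0$ can have $\lambda>0$. Thus the process is a normal extremal on an initial interval, possibly empty, and an abnormal one with $p\neq0$ afterwards.

\begin{thm}\label{main}
Assume $(H_1)$--$(H_4)$. Every local minimizer $(x_*,u_*)$ of \eqref{P} has a complete adjoint family, with a final value satisfying
\[
-p_T\in\lambda_T\nabla h(x_*(T))+N_S(x_*(T)).
\]
Moreover, \eqref{compl} holds also for a.e. $t\notin O$.

If $m=1$, then for a.e. $t\notin O$ the point $x_*(t)$ lies on $\partial C(t)$, and the maximum or the minimum over $v\in U$ of
\begin{equation}\label{normalvel}
\partial_tg_1(t,x_*(t))+\<\nu_1(t),f(t,x_*(t),v)\>
\end{equation}
equals zero.
\end{thm}

In particular, for $m=1$ the set $O$ has full measure if, at a.e. contact time, the velocities relative to the boundary all point strictly outward, or all point strictly inward, or include both kinds.

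When $L=0$, the pair $\lambda=1$, $p=0$ carries no information. The next two results provide families in which every $\lambda$ is zero, so that $p$ itself does not vanish.

\begin{cor}\label{strict}
Assume $(H_1)$--$(H_4)$ and $L=0$. Let $(x_*,u_*)$ be a strict local minimizer such that $x_*(T)$ is noncritical and $f(t,x_*(t),U)$ has more than one point for a.e. $t$. Then it has a complete adjoint family with $\lambda\equiv0$, for which \eqref{compl} holds a.e. in $[0,T]$, and with a final value $(0,p_T)$ such that
\begin{equation}\label{trans}
-p_T\in[0,\infty)\nabla h(x_*(T))+N_S(x_*(T)).
\end{equation}
\end{cor}

\begin{thm}\label{select}
Assume $(H_1)$--$(H_4)$ and $L=0$. Call a process \emph{peripheral} if $x(t)\in\partial R(t)$ for all $t$ and it has an adjoint family with $\lambda\equiv0$, which is complete in the case $m=1$.
\begin{enumerate}
\item[(i)] If \eqref{P} is feasible and the endpoints of its global minimizers are noncritical, then some global minimizer $(x_*,u_*)$ is peripheral, with a final value $(0,p_T)$ satisfying \eqref{trans}.
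\item[(ii)] Every point of $\partial R(T)$, in particular every reachable point of $\partial C(T)$, is the endpoint of a peripheral process.
\end{enumerate}
\end{thm}

For $m=1$, fix a $C^1$ field $\nu(t,x)$ with $|\nu|\le1$ which equals $\nabla g_1/|\nabla g_1|$ near $\{g_1=0\}$.

\begin{thm}\label{direction}
Let $m=1$. The families in the three results above can be chosen so that the direction $(\lambda,p)/|(\lambda,p)|$ agrees a.e. with a map $\omega$ from $[0,T]$ to the unit sphere of $\R^{1+n}$ with the following properties: $\omega(T)$ is the final value,
\[
\Var(\omega;[0,T])\le K,
\]
and, with $\omega^N(t)=\<\omega(t),(0,\nu(t,x(t)))\>$, both functions $(\omega^N)^\pm+Kt$ are nondecreasing.
\end{thm}

\begin{rem}\label{pressing}
Let $m=1$ and let $\eta_1>0$ a.e. on an interval. By \eqref{compl} and (b), $\omega^N\in\{0,1,-1\}$ a.e. there. By the last assertion of Theorem \ref{direction}, $\omega^N$ keeps a value $\pm1$ once it has taken it. So the adjoint vector is tangent up to one switching time, and normal with a fixed orientation after it. Either phase may be absent.
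\end{rem}

\begin{thm}\label{bang}
Assume $(H_1)$--$(H_4)$ and $m=1$.
\begin{enumerate}
\item[(i)] Suppose that, for $x\in C(t)$ and $|p|=1$, the function $\<p,f(t,x,\cdot)\>$ has a unique maximizer over $U$, which is Lipschitz in $(t,x,p)$. Then every point of $R(T)$ is reached by a control whose values are extreme points of $U$ and whose variation is at most $K$. Hence every feasible problem \eqref{P} with $L=0$ has an optimal control of this kind.
\item[(ii)] Suppose that, for $x\in C(t)$ and unit vectors $(\lambda,p)$ with $\lambda\ge0$, the function $\<p,f\>-\lambda L$ has a unique maximizer over $U$, which is Lipschitz in $(t,x,\lambda,p)$. Then every locally optimal control for \eqref{P} agrees a.e. with a function of variation at most $K$.
\end{enumerate}
\end{thm}

Both hypotheses hold if $U$ is the unit ball of $\R^n$, $f=f_0(t,x)+B(t,x)u$ with $B$ Lipschitz and invertible, and $L=\frac12|u|^2+\ell(t,x)$. The maximizer is then $B^\top p/\max\{\lambda,|B^\top p|\}$.

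\section{The sweeping process and its regularization}\label{reg}

We use a differentiable variant of the Moreau--Yosida approximation, with an additional small control $e$:
\begin{equation}\label{pen}
\dot x=f(t,x,u)+e-\sum_i\eta_i^k\nabla g_i(t,x),\qquad\eta_i^k=k\,g_i^+(t,x)^2,\qquad x(0)=x_0 .
\end{equation}

\begin{lem}\label{primal}
For large $k$, every control $u$ and every measurable $e$ with $|e|\le1$, the solution of \eqref{pen} exists on $[0,T]$ and satisfies
\begin{equation}\label{depth}
\eta_i^k\le K,\qquad g_i^+\le Kk^{-1/2}.
\end{equation}
Every control generates exactly one process. Let $u_k\rightharpoonup u$, let $e_k\to0$ uniformly, and let $(x,u)$ be the process generated by $u$. Then the corresponding solutions $x_k$ of \eqref{pen} converge uniformly to $x$, and $\eta^k\rightharpoonup\eta$. The solutions of \eqref{SP} generated by $u_k$ also converge uniformly to $x$. If $u_k\to u$ in $L^2$, then $\eta^k\to\eta$ a.e. along a subsequence.
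\end{lem}

\begin{proof}
In a compact neighborhood of the graph of $C$, the gradients $\nabla g_i$ with $g_i\ge0$ are uniformly independent. Set $\Phi=\frac13\sum(g_i^+)^3$ and $\alpha=\sum(g_i^+)^2$, so that $\Phi$ is comparable with $\alpha^{3/2}$. Along \eqref{pen},
\begin{equation}\label{energy}
k\dot\Phi=\sum_i\eta_i^k\big(\partial_tg_i+\<\nabla g_i,f+e\>\big)-\Big|\sum_i\eta_i^k\nabla g_i\Big|^2 .
\end{equation}
In that neighborhood the right side is at most $Kk\alpha-(k\alpha)^2/K$. Since $\Phi(0)=0$, we get $\Phi\le Kk^{-3/2}$. So for large $k$ the solution cannot leave the neighborhood, and \eqref{depth} holds.

The $x_k$ are therefore equi-Lipschitz. Along a subsequence $x_k\to x$ uniformly, $\eta^k\rightharpoonup\eta\ge0$, and $f(\cdot,x_k,u_k)\rightharpoonup f(\cdot,x,u)$. Clearly $x(t)\in C(t)$ and $\eta_i=0$ outside $Z_i$. By $(H_1)$ the normal cone is generated by the active gradients, so $x$ solves \eqref{SP}, with $\eta_i\le K$.

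If $x,y\in C(t)$ and $g_i(t,x)=0$, then $\<\nabla g_i(t,x),y-x\>\le K|y-x|^2$. Gronwall's lemma now gives uniqueness, and hence convergence of the whole sequence. The same compactness argument applies to solutions of \eqref{SP}.

Finally let $u_k\to u$ in $L^2$. Integrate \eqref{energy} and use $k\Phi\to0$. Since $\frac d{dt}g_i(t,x(t))=0$ a.e. on $Z_i$,
\[
\int_0^T\Big|\sum_i\eta_i^k\nabla g_i(t,x_k)\Big|^2\to\int_0^T\sum_i\eta_i\big(\partial_tg_i+\<\nu_i,f\>\big)=\int_0^T\Big|\sum_i\eta_i\nu_i\Big|^2 .
\]
Thus $\sum\eta_i^k\nabla g_i(\cdot,x_k)$ converges strongly in $L^2$, and a.e. along a subsequence. For $t\notin Z_i$ we have $\eta_i^k(t)=0$ for large $k$. The last assertion then follows from the independence of the active gradients.
\end{proof}

In particular the graph of $R$ is compact. Moreover, let $d_k$ be the supremum, over all controls, of the uniform distance between the solutions of \eqref{SP} and of \eqref{pen} with $e=0$. By weak compactness, $d_k\to0$.

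\section{The approximate control problems}\label{approx}

An \emph{extremal sequence} for a process $(x,u)$ is a sequence $(x_k,u_k,P_k)$, indexed by infinitely many $k$, with the following properties. The function $x_k$ solves \eqref{pen} with controls $u_k\rightharpoonup u$ and $e_k\to0$ uniformly. The pair $P_k=(\lambda_k,p_k)$ is nonzero, $\lambda_k\ge0$ is constant, and
\begin{equation}\label{adjk}
\dot p_k=a_k+\sum_i\gamma_i^kq_i^k\,\nabla g_i(t,x_k),\qquad\gamma_i^k=2k\,g_i^+(t,x_k),\qquad q_i^k=\<p_k,\nabla g_i(t,x_k)\>,
\end{equation}
where $a_k$ is \eqref{defa} evaluated at $x_k,u_k,\eta^k,P_k$. Finally, for some $\delta_k\to0$ and a.e. $t$,
\begin{equation}\label{maxk}
u_k(t)\ \text{ maximizes }\ \<p_k,f(t,x_k,v)\>-\lambda_k\big(L(t,x_k,v)+\delta_k|v-u(t)|^2\big)\ \text{ over }v\in U.
\end{equation}
Since \eqref{adjk} is linear in $P_k$, we have $P_k(t)\ne0$ for every $t$.

\begin{prop}\label{seq1}
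Every local minimizer $(x_*,u_*)$ has an extremal sequence such that $\lambda_k=1$, $u_k\to u_*$ in $L^2$, $|p_k(T)|\le Kk$, and
\[
-p_k(T)\in\nabla h(x_k(T))+N_S(\xi_k)\quad\text{for some }\xi_k\in S,\ \xi_k\to x_*(T).
\]
\end{prop}

\begin{proof}
Let $u_*$ be optimal in the closed $L^2$ ball of radius $\rho$. Let $x_k^*$ solve \eqref{pen} with $u=u_*$ and $e=0$, and set $M_k=\min\{k,|x_k^*(T)-x_*(T)|^{-1}\}$, which tends to infinity. Fix $\delta>0$. Let $u_k$ minimize
\[
J+M_k\operatorname{dist}(x(T),S)^2+\delta\|u-u_*\|_{L^2}^2
\]
in that ball, subject to \eqref{pen} with $e=0$. A minimizer exists by weak compactness.

Comparison with $u_*$ shows that the upper limit of the minimum values is at most $J(x_*,u_*)$. Therefore every weak cluster point of $u_k$ is feasible for \eqref{P}, and it lies in the ball. Lower semicontinuity gives $\liminf J(x_k,u_k)\ge J(x_*,u_*)$, and so $u_k\to u_*$ in $L^2$. By a diagonal choice the same is true with $\delta=\delta_k\to0$.

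Let $\xi_k\in S$ be nearest to $x_k(T)$. Then $u_k$ remains optimal if $\operatorname{dist}(x(T),S)$ is replaced by $|x(T)-\xi_k|$. For large $k$ the ball constraint is inactive, so it does not restrict needle variations. The classical Maximum Principle yields \eqref{adjk} and \eqref{maxk} with $\lambda_k=1$ and $-p_k(T)=\nabla h(x_k(T))+2M_k(x_k(T)-\xi_k)$.
\end{proof}

For Theorem \ref{select} we omit the term $\|u-u_*\|^2$ and let the regularization choose the limit.

\begin{prop}\label{seq2}
Let $L=0$. In each case of Theorem \ref{select} there is a process $(x,u)$ with $x(t)\in\partial R(t)$ for all $t$, which has an extremal sequence with $\lambda_k=0$. In case {\rm(i)} it is a global minimizer, and $p_k(T)/|p_k(T)|$ tends to a vector satisfying \eqref{trans}. In case {\rm(ii)} it ends at the given point.
\end{prop}

\begin{proof}
Let $R_k(t)$ be the reachable set of \eqref{pen} with controls $u\in U$ and $|e|\le\sqrt{d_k}$. It is compact, and it tends to $R(t)$ in the Hausdorff distance by Lemma \ref{primal}.

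(i) Let $h_*$ be the optimal value and set
\[
\Psi_j(y,\xi)=|y-\xi|^2+\big((h(y)-h_*+1/j)^+\big)^2 .
\]
The minimum of $\Psi_j$ on $R(T)\times S$ lies in $(0,j^{-2}]$. Choose $k=k_j\uparrow\infty$ so that its minimum on $R_k(T)\times S$ lies in $(0,2j^{-2}]$, and let it be attained at $(y_j,\xi_j)$. Along a subsequence, $y_j$ and $\xi_j$ tend to the endpoint $y$ of a global minimizer. We have
\[
\tfrac12\nabla_y\Psi_j(y_j,\xi_j)=\alpha_j\nabla h(y_j)+\zeta_j,\qquad\alpha_j\ge0,\quad\zeta_j=y_j-\xi_j\in N_S(\xi_j),\quad(\alpha_j,\zeta_j)\ne0 .
\]
After normalization and extraction, $(\alpha_j,\zeta_j)\to(\alpha,\zeta)\ne0$ with $\zeta\in N_S(y)$. Since $y$ is noncritical, $\alpha\nabla h(y)+\zeta\ne0$. So the gradient above is nonzero for large $j$, and its direction tends to that of $\alpha\nabla h(y)+\zeta$.

(ii) Let $y\in\partial R(T)$ and take $z_j\notin R(T)$ with $z_j\to y$. Choose $k=k_j\uparrow\infty$ so that $z_j\notin R_k(T)$, and let $y_j$ minimize $|\cdot-z_j|^2$ on $R_k(T)$. Then $y_j\to y$.

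In both cases $y_j$ minimizes on $R_k(T)$ a $C^1$ function whose gradient at $y_j$ is nonzero. Take a solution $x_k$ of \eqref{pen} ending at $y_j$, and extract a weak limit $u$ of its controls. The classical Maximum Principle gives an extremal sequence for $(x,u)$, with $-p_k(T)$ equal to that gradient. There is no running cost, so we may put $\lambda_k=0$. Also $x(T)=y$.

It remains to show that $x(t)\in\partial R(t)$, which is clear for $t=0$. We have $x_k(T)\in\partial R_k(T)$. Since the flow of \eqref{pen} is a local homeomorphism, $x_k(t)\in\partial R_k(t)$ for all $t$. Suppose that a closed ball $\mathcal B$ centered at $x(t)$ lies in $\inte R(t)$. There is $\theta>0$ such that the processes $(\tilde x,\tilde u)$ with $\tilde x(t)\in\mathcal B$ stay uniformly away from the boundary during $[t-\theta,t]$. Fix one of them. The solution of \eqref{pen} with controls $(\tilde u,0)$ is at a point $\tilde x(t-\theta)+\Delta$ at time $t-\theta$, where $|\Delta|\le d_k$. Continue it by
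\[
s\mapsto\tilde x(s)+\frac{t-s}{\theta}\,\Delta .
\]
For large $k$ this curve solves \eqref{pen} with $u=\tilde u$ and $|e|\le(K+1/\theta)d_k\le\sqrt{d_k}$. Hence $\mathcal B\subset R_k(t)$ for large $k$, which contradicts $\partial R_k(t)\ni x_k(t)\to x(t)$.
\end{proof}

\section{Estimates and limits for the adjoint vectors}\label{conv}

We fix an extremal sequence for a process $(x,u)$.

\subsection{Estimates}
The first lemma replaces the diagonal dominance condition.

\begin{lem}\label{corner}
Let $\Lambda\ge1$. On a compact interval let $G(t)$ be symmetric $m\times m$ matrices, $\Lambda$-Lipschitz in $t$, with eigenvalues in $[1/\Lambda,\Lambda]$. Let $\Gamma=\operatorname{diag}(\gamma_i)$ with $\gamma_i\ge0$ integrable, let $b$ be integrable, and let $\dot q=-G\Gamma q+b$. Then, with $K$ depending only on $m$ and $\Lambda$,
\[
\int\sum_i\gamma_i|q_i|\le K\Big(\sup|q|+\int(|b|+|q|)\Big).
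\]
\end{lem}

\begin{proof}
For a subinterval $I$ put
\[
A(I)=\int_I\sum_i\gamma_i|q_i|,\quad D(I)=\int_I\<\Gamma q,q\>,\quad E(I)=\int_{I\cap\{q\ne0\}}\frac{\<\Gamma q,q\>}{|q|},\quad F(I)=\int_I(|b|+|q|).
\]
The norm $\|q\|=\<G^{-1}q,q\>^{1/2}$ satisfies $\frac d{dt}\|q\|\le-\<\Gamma q,q\>/\|q\|+K(|b|+|q|)$ where $q\ne0$. Also $D(I)\le E(I)\sup_I|q|$. Hence, if $t_0$ is the left endpoint of $I$,
\begin{equation}\label{c1}
\sup_I|q|+E(I)+\sqrt{D(I)}\le K\big(|q(t_0)|+F(I)\big).
\end{equation}
It is therefore enough to prove
\begin{equation}\label{c2}
A(I)\le K\big(\sqrt{D(I)}+F(I)\big).
\end{equation}
We use induction on $m$, the case $m=0$ being trivial.

Suppose first that $I$ is compact and $q\ne0$ on $I$. Divide $I$ into consecutive intervals $I_j=[t_j,t_{j+1}]$, each maximal subject to
\begin{equation}\label{c3}
\Lambda\big(A(I_j)+F(I_j)\big)\le\frac{\rho_j}{2\sqrt m},\qquad\rho_j=|q(t_j)| .
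\end{equation}
There are finitely many of them, and equality holds for all except possibly the last. On $I_j$ we have $|q-q(t_j)|\le\rho_j/(2\sqrt m)$. So $|q|\le2\rho_j$ there, and some component satisfies $|q_i|\ge\rho_j/(2\sqrt m)$ throughout $I_j$. Its contribution $A_i=\int_{I_j}\gamma_i|q_i|$ is at most $2\sqrt m\,D(I_j)/\rho_j$, and also at most $\rho_j$. Thus $A_i^2\le2\sqrt m\,D(I_j)$.

The other $m-1$ components solve a system of the same form, with a principal submatrix of $G$ and with an additional forcing term of $L^1$ norm at most $\Lambda A_i$. By induction, \eqref{c2} holds on each $I_j$.

If equality holds in \eqref{c3}, it follows that
\begin{equation}\label{c4}
\rho_j\le K\big(\sqrt{D(I_j)}+F(I_j)\big)\le K\big(\sqrt{\rho_jE(I_j)}+F(I_j)\big),
\end{equation}
whence $A(I_j)\le\rho_j\le K(E(I_j)+F(I_j))$. By \eqref{c1}, the sum of $A(I_j)$ over these intervals is at most $K(\rho_0+F(I))$. If there is any such interval, then $I_0$ is one, and \eqref{c4} bounds $\rho_0$ by the right side of \eqref{c2}. Adding the last interval, we obtain \eqref{c2} on $I$.

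In general, $A$ is carried by $\{q\ne0\}$. By exhaustion, \eqref{c2} holds on each component $I'$ of this set. All components except possibly one start at a zero of $q$, and for them \eqref{c1} and \eqref{c2} give $A(I')\le KF(I')$. Summing over the components completes the proof.
\end{proof}

\begin{lem}\label{size}
For a suitable $K_0$, the function $r_k(t)=e^{K_0t}|P_k(t)|$ is nondecreasing, and
\begin{equation}\label{log}
\frac d{dt}\log r_k\ge\sum_i\gamma_i^k\frac{(q_i^k)^2}{|P_k|^2}.
\end{equation}
Moreover, for every $t\in[0,T]$,
\begin{equation}\label{bv}
\sup_{[0,t]}|P_k|+\int_0^t\sum_i\gamma_i^k|q_i^k|+\Var(p_k;[0,t])\le K|P_k(t)| .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{depth} we have $|a_k|\le K|P_k|$. By \eqref{adjk},
\begin{equation}\label{diss}
\tfrac12\tfrac d{dt}|P_k|^2=\<p_k,a_k\>+\sum_i\gamma_i^k(q_i^k)^2 .
\end{equation}
This gives \eqref{log} and the bound on the supremum.

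Since the $x_k$ are equi-Lipschitz, $[0,T]$ splits into a bounded number of intervals with the following property. On each of them, the indices $i$ for which $\gamma_i^k\not\equiv0$ have uniformly independent gradients along $x_k$. Let $G$ be the Gram matrix of these gradients and $q=(q_i^k)$. Then $\dot q=G\Gamma q+b$ with $|b|\le K|P_k|$. After reversing time, Lemma \ref{corner} bounds the integral in \eqref{bv}. The variation is then bounded through \eqref{adjk}.
\end{proof}

The estimate \eqref{bv} says nothing about the direction of $P_k$ at times where $P_k$ is small. For a smooth boundary the direction can be estimated too.

\begin{lem}\label{dir}
Let $m=1$, $\omega_k=P_k/|P_k|$, $N_k=(0,\nu(t,x_k))$, and $c_k=\<\omega_k,N_k\>$. Then $\Var(\omega_k;[0,T])\le K$, and both functions $c_k^\pm+Kt$ are nondecreasing.
\end{lem}

\begin{proof}
Drop the index $k$, and set $\gamma=\gamma_1^k|\nabla g_1|^2$ and $w=\omega-cN$. Then $|c|\le1$, $|w|\le1$ and $|\dot N|\le K$. Where $\gamma>0$ we have $|N|=1$ and $|w|^2=1-c^2$. Equation \eqref{adjk} gives $\dot\omega=\gamma c(N-c\omega)+O(1)$. Therefore
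\[
\dot c=\gamma c|w|^2+O(1),\qquad\dot w=-\gamma c^2w+O(1),
\]
with remainders bounded by $K$. The first equation gives $\frac d{dt}c^\pm\ge-K$. Moreover, a.e.,
\[
\tfrac d{dt}|c|\ge\gamma|c||w|^2-K,\qquad\tfrac d{dt}|w|\le-\gamma c^2|w|+K .
\]
Integrating, we find that $\gamma|c||w|^2$ and $\gamma c^2|w|$ have integrals at most $1+KT$. Thus $c$, $w$, and $\omega=w+cN$ have variation at most $K$.
\end{proof}

\subsection{Passing to the limit}

\begin{prop}\label{limit}
Suppose that $u_k\to u$ a.e., or that $\lambda_k=0$ for all $k$. Then $(x,u)$ has an adjoint family with final value $\lim P_k(T)/|P_k(T)|$, the limit being taken along a subsequence. If $\lambda_k=0$, the family has $\lambda\equiv0$. It is complete in each of the following cases.
\begin{enumerate}
\item[(1)] $u_k\to u$ a.e. Then, for a.e. $t\notin O$, every cluster point of $p_k(t)/|P_k(t)|$ along the subsequence can be used in {\rm(b)}.
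\item[(2)] $m=1$. Then the conclusions of Theorem \ref{direction} hold, with $\omega=\lim\omega_k$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the set $O$.} Let $Q\subset[0,T]$ be countable and dense, with $0,T\in Q$. Along a subsequence, $r_k(s)/r_k(t)$ has a limit $\varrho(s,t)\in[0,1]$ for all $s<t$ in $Q$. Define
\[
O=\bigcup\{(s,t):s,t\in Q,\ \varrho(s,t)>0\}.
\]
If $t\in(0,T)$ and $x(t)\in\inte C(t)$, then $|\dot P_k|\le K|P_k|$ in a fixed neighborhood of $t$ for large $k$. Hence $t\in O$.

\emph{Step 2: the multipliers.} In each component $(\tau,\sigma)$ of $O$ fix a point $\bar t\in Q$, and set $\bar P_k=P_k/|P_k(\bar t)|$. A compact subinterval of $(\tau,\sigma)$ is covered by finitely many intervals with $\varrho>0$. Since $r_k$ is monotone, $|\bar P_k|$ is bounded above and away from zero on it. By \eqref{bv}, Helly's theorem and a diagonal extraction over all components, we may assume that $\bar P_k\to(\lambda,p)$ at every point of $[0,\sigma)$. We may also assume that the measures $\gamma_i^kq_i^k\,dt/|P_k(\bar t)|$ converge locally weakly$^*$ on $[0,\sigma)$ to measures $\mu_i$. These are carried by $Z_i$, because $x_k\to x$ uniformly.

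If $s\in Q$ and $s<\tau$, then $\varrho(s,\bar t)=0$, since $\tau\notin O$. Thus $\lambda+|p|=0$ on $[0,\tau)$.

We check Definition \ref{mult} on $[0,t]$, for $t<\sigma$. Recall that $\eta^k\rightharpoonup\eta$ and that $\nabla f$ is affine in $u$. The term containing $\nabla L$ either vanishes or converges a.e. Hence $a_k/|P_k(\bar t)|\rightharpoonup a$ in $L^2$. The adjoint equation now follows from \eqref{adjk}, and the dissipation inequality from \eqref{diss}. By \eqref{depth},
\begin{equation}\label{etagamma}
\eta_i^k=\tfrac12g_i^+\gamma_i^k\le Kk^{-1/2}\gamma_i^k .
\end{equation}
Together with \eqref{bv}, this gives
\[
\int_0^t\eta_i|\<p,\nu_i\>|=\lim\frac1{|P_k(\bar t)|}\int_0^t\eta_i^k|q_i^k|=0,
\]
which is \eqref{compl}. If $u_k\to u$ a.e., then \eqref{max} is the pointwise limit of \eqref{maxk}. If $\lambda_k=0$, then \eqref{maxk} reads
\[
\<\bar p_k,f(t,x_k,u_k)\>=\max_{v\in U}\<\bar p_k,f(t,x_k,v)\>.
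\]
The left side converges weakly and the right side pointwise and boundedly, and \eqref{max} follows again.

\emph{Step 3: the final value.} In the same way $P_k/|P_k(T)|$ converges to a multiplier on $[0,T]$. Suppose that it is nonzero at some time before $T$. Then $\varrho(s,T)>0$ for some $s\in Q$ with $s<T$. So $O$ has a component $(\tau,T)$, and for this component $|P_k(\bar t)|/|P_k(T)|$ has a positive limit. The two multipliers are therefore proportional.

\emph{Step 4: the times outside $O$.} Let $t\in(0,T)\setminus O$, and exclude the countably many right endpoints of components. For each $s<t$ the interval $(s,t)$ contains a point outside $O$. It then contains points $s_1<s_2$ of $Q$ with $\varrho(s_1,s_2)=0$. By monotonicity,
\begin{equation}\label{collapse}
|P_k(s)|/|P_k(t)|\to0\qquad\text{for every }s<t .
\end{equation}
For $s$ near $t$, let $\Pi_k(s)$ be the orthogonal projection onto the orthogonal complement of the vectors $\nabla g_i(s,x_k(s))$, where $i$ runs over the indices with $t\in Z_i$. For large $k$, in a fixed neighborhood of $t$, the maps $\Pi_k$ are equi-Lipschitz and the other coefficients $\gamma_i^k$ vanish. Thus $\Pi_k$ annihilates the sum in \eqref{adjk}, and $|\frac d{ds}(\Pi_kp_k)|\le K|P_k|$. Since $\lambda_k$ is constant, we obtain
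\[
\lambda_k+|\Pi_k(t)p_k(t)|\le2|P_k(s)|+K(t-s)|P_k(t)| .
\]
Divide by $|P_k(t)|$, let $k\to\infty$ using \eqref{collapse}, and then let $s\uparrow t$. It follows that every cluster point of $P_k(t)/|P_k(t)|$ has the form $(0,p(t))$, where $p(t)$ is a unit vector in the span of the active gradients.

In case (1), divide \eqref{maxk} by $|P_k(t)|$ and pass to the limit at the fixed time $t$. This proves (b).

In case (2), Lemma \ref{dir} and Helly's theorem give a further subsequence along which $\omega_k\to\omega$ at every point. The limit is a unit vector and inherits the properties stated in that lemma. On $O$ it is the direction of the multipliers of Step 2. The argument used there for \eqref{max} applies to $\omega_k$ on all of $[0,T]$, and this proves (b).
\end{proof}

\section{Proofs of the main results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Take the sequence of Proposition \ref{seq1}. Since $|P_k(0)|\ge1$ and $|P_k(T)|\le Kk$, the estimates \eqref{log} and \eqref{etagamma} give
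\[
\int_0^T\sum_i\eta_i^k\frac{(q_i^k)^2}{|P_k|^2}\le Kk^{-1/2}\log\frac{r_k(T)}{r_k(0)}\le Kk^{-1/2}\log k\to0 .
\]
By this and Lemma \ref{primal}, we may assume that $u_k\to u_*$, $\eta^k\to\eta$ and $\eta_i^k(q_i^k)^2/|P_k|^2\to0$ a.e. Proposition \ref{limit}(1) yields a complete family. The cluster points used in (b) satisfy \eqref{compl}, by the last two limits. Transversality follows from Proposition \ref{seq1} and the closedness of the graph of $N_S$.

Let $m=1$. For a.e. $t\notin O$ we have $t\in Z_1$ and $p(t)=\pm\nu_1/|\nu_1|$, so $\eta_1(t)=0$ by \eqref{compl}. The derivative of $g_1(t,x_*(t))$ vanishes a.e. on $Z_1$, and hence \eqref{normalvel} is zero at $v=u_*(t)$. By \eqref{max}, this value is the maximum or the minimum.
\end{proof}

\begin{proof}[Proof of Corollary \ref{strict}]
Let $S'=S\cap\{h\le h(x_*(T))\}$. In a small $L^2$ ball, $u_*$ is the only control whose trajectory ends in $S'$. So it is a local minimizer for the target $S'$ and \emph{any} cost. Choose a control $v$ such that
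\[
d(t)=f(t,x_*(t),v(t))-f(t,x_*(t),u_*(t))\ne0\quad\text{a.e.}
\]
Apply Theorem \ref{main} with target $S'$, zero final cost, and running cost
\[
\tilde L(t,u)=-t^{-1/2}\big\<d(t)/|d(t)|,\,f(t,x_*(t),u)\big\>.
\]
This function satisfies $(H_3)$, with $\nabla\tilde L=0$. For any multiplier of the new problem, \eqref{max} gives $\<p,d\>+\lambda t^{-1/2}|d|\le0$. Thus $|p(t)|\ge\lambda t^{-1/2}$ for a.e. small $t$. Since $p$ is bounded near $0$, we must have $\lambda=0$. This applies to every member of the family and to the multiplier defining the final value, so $\tilde L$ disappears from all conditions. Finally $-p_T\in N_{S'}(x_*(T))$, and \eqref{intersection} gives \eqref{trans}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{select} and \ref{direction}]
Theorem \ref{select} follows from Propositions \ref{seq2} and \ref{limit}. All our families were obtained from Proposition \ref{limit}, so its case (2) gives Theorem \ref{direction}.
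\end{proof}

\begin{proof}[Proof of Theorem \ref{bang}]
Denote the maximizer by $\hat u$. In case (ii), Theorems \ref{main} and \ref{direction} give $u_*(t)=\hat u(t,x_*(t),\omega(t))$ a.e. Since $|\dot x_*|\le K$ and $\Var\omega\le K$, the assertion follows.

We turn to (i). Let $K_1$ be the bound of Theorem \ref{direction}, which is valid for all horizons not exceeding $T$. Let $\mathcal E$ be the set of pairs $(t,x(t))$ obtained from processes on $[0,t]$ such that
\[
u(s)=\hat u(s,x(s),p(s))\ \text{ a.e.},\qquad|p|\equiv1,\qquad\Var p\le K_1 .
\]
By Helly's theorem and Lemma \ref{primal}, $\mathcal E$ is closed. By Theorems \ref{select}(ii) and \ref{direction}, it contains every $(t,y)$ with $y\in\partial R(t)$.

Let $W$ be the graph of $R$ with $\mathcal E$ removed. We claim that $W$ is open in $[0,T]\times\R^n$. Indeed, let $(t,y)\in W$. For a small ball $\mathcal B$ around $y$ and all $s$ near $t$, the set $\{s\}\times\mathcal B$ misses $\mathcal E$, and so $\mathcal B$ misses $\partial R(s)$. But $\mathcal B$ meets $R(s)$, because some trajectory passes through $(t,y)$. Hence $\mathcal B\subset R(s)$, which proves the claim. Note also that $W$ has no point with $t=0$.

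Let $y\in R(T)$. If $(T,y)\in W$, fix a unit vector $p_0$ and solve $\dot x=f(t,x,\hat u(t,x,p_0))$ backward from $(T,y)$. While it stays in $W$, this curve is interior to $C(t)$ and so solves \eqref{SP}. Since the graph of $R$ is closed, the curve leaves $W$ at a point of $\mathcal E$. By concatenation, in all cases $y$ is reached by a control $\hat u(t,x(t),p(t))$ with $\Var p\le K_1+2$. Its variation is at most $K$. Its values are extreme points of $U$, since each is the unique maximizer of an affine function.
\end{proof}

\section{Examples}\label{ex}

The sets below are unbounded. They can be modified outside the region visited by the trajectories so that $(H_1)$ holds. In the planar examples $U$ is the closed unit disc, and subscripts of $x$, $u$, $p$ denote coordinates.

\subsection{Example 1: one multiplier is not enough}
Let $C=\{x_2\ge0\}$, $f=(0,t-2)+u$, $x_0=0$, $T=2$, $S=\{(0,1/2)\}$, $h=0$, and $L=tu_1$. On $(0,1)$ every trajectory lies on the boundary, with positive reaction. A control is feasible exactly when $u=(0,1)$ a.e. on $(1,2)$ and $\int_0^1u_1=0$.

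Consider any multiplier on $[0,2)$ for a feasible process. The component $p_1$ is constant. On $(1,2)$, condition \eqref{max} forces $p_1-\lambda t=0$, so $\lambda=p_1=0$. By \eqref{compl}, $p=0$ a.e. on $(0,1)$. Thus no such multiplier says anything about $(0,1)$, which is the only interval where a choice is to be made.

Now apply Theorem \ref{main} to a minimizer. The set $O$ has full measure. No component can start at a time $\tau\in(0,1)$: its multiplier would have $\lambda=p_1=0$, and $p_2=0$ a.e. on $(0,1)$. Hence there is a multiplier on $[0,1)$ with $(\lambda,p_1)\ne0$ and $p_2=0$ a.e. It gives $u=(\operatorname{sign}(p_1-\lambda t),0)$. Feasibility then determines the optimal control, namely $u=(\operatorname{sign}(\frac12-t),0)$ on $(0,1)$.

\subsection{Example 2: selection among minimizers}
The example of \cite[Section 8]{AC} splits into two scalar problems. The horizontal one is classical. The vertical one is to minimize $y(1)$ subject to $\dot y\in-N_{[0,\infty)}(y)+u$, $u\in[-1,-1/2]$, $y(0)\in[0,1)$. The adjoint found in \cite{AC} for this part vanishes on $[0,1)$.

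Apply Theorems \ref{select} and \ref{direction} to the vertical problem, with $\nu=-1$. Then $\omega^N=-p$ takes only the values $\pm1$, and $\omega^N(1)=1$. Since $(\omega^N)^-+Kt$ is nondecreasing, $p\equiv-1$ and $u\equiv-1$. These are the classical adjoint and the control expected in \cite{AC}.

For a problem which does not split, let $C=\{x_2\ge0\}$, $f=(0,-2)+u$, $x_0=(0,1)$, $T=2$, $S=\R^2$, $L=0$, and $h=(x_1-\beta)^2+x_2$, where $0\le\beta<2$. Every control with $\int_0^2u_1=\beta$ is optimal. The optimal control $u\equiv(\beta/2,0)$ is interior to $U$, so it satisfies \eqref{max} only with $p=0$. Thus Theorem \ref{select} cannot hold for all minimizers.

The conditions of Theorems \ref{select} and \ref{direction} single out exactly one of them. Indeed $u=p/|p|$ is constant until the boundary is hit, and $p_T=(0,-1)$. The monotonicity of $(\omega^N)^-+Kt$ and Remark \ref{pressing} give $\omega^N\ge0$. As in Example 1, a tangent phase must belong to the first component of $O$. Consequently, if $\beta\ge1/2$, then $u=(1,0)$ on $(0,\beta)$. If $\beta<1/2$, then $u=(\sin\phi,-\cos\phi)$ until the boundary is hit, where $\phi\in[0,\pi/2)$ solves $\sin\phi=\beta(2+\cos\phi)$. In both cases $u=(0,-1)$ afterwards.

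\subsection{Example 3: infinite variation at a corner}
Let $C$ be the convex cone generated by $e_\pm=(\sqrt3/2,\pm1/2)$. The inner unit normal to the edge through $e_\pm$ is $n_\pm=(2e_\mp-e_\pm)/\sqrt3$. Put
\[
w(t)=\tfrac1{10}\,t^{-2}e^{-1/t},\qquad\varepsilon_\pm(t)=w(t)\Big(\tfrac1{10}\pm\sin\tfrac1t\Big),
\]
and define $b\in C^\infty([0,1];\R^2)$ by $\<b,e_\pm\>=\varepsilon_\pm-1$. Since $|\varepsilon_\pm|<0.06$, we have $\<b,n_\pm\>>-1$. Take $f=b(t)+u$ and $x_0=0$, and maximize $x_1(1)$. All assumptions of Theorem \ref{bang}(i) hold, except $m=1$.

\begin{prop}
No optimal control for this problem has an essential limit as $t\downarrow0$. In particular, none has bounded variation.
\end{prop}

\begin{proof}
\emph{Step 1: $R(t)$ meets $\inte C$ for every $t>0$.} One of the functions $\varepsilon_\pm$ is positive on an interval ending at $t$. With $u=e_\pm$ on that interval, $\frac d{dt}\<x,e_\pm\>\ge\varepsilon_\pm>0$. Since $\<\cdot,e_\pm\>\ge0$ on $C$, we get $x(t)\ne0$. If $x(t)$ lies on an edge, replace the control by the inner normal to that edge during a short final interval.

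\emph{Step 2: an optimal trajectory $x$ does not vanish on $(0,1]$.} By Step 1, $x(1)\ne0$. Suppose that $x$ has a last zero $s\in(0,1)$. Take a trajectory $\tilde x$ with $\tilde x(s)\in\inte C$ which uses the same control as $x$ after time $s$. Then $\Delta=\tilde x-x$ belongs to $\inte C$ at some time $s'>s$. Split $[s',1]$ into finitely many intervals on each of which $x$ touches at most one edge.

Let $[t_0,t_1]$ be one of them, with inner normal $n$ and reaction $\eta$, and suppose that $\Delta(t_0)\in C\setminus\{0\}$. We claim that
\[
\Delta(t)=\Delta(t_0)-\min\Big\{\<\Delta(t_0),n\>,\int_{t_0}^t\eta\Big\}\,n .
\]
The right side moves along the segment from $\Delta(t_0)$ to its orthogonal projection on the edge. This segment lies in $C\setminus\{0\}$, because the corner is acute. Adding $x$ to the right side we obtain a solution of \eqref{SP}: its reaction is zero until the projection is reached, and equals $\eta$ afterwards. The claim follows by uniqueness. By induction $\Delta(1)\in C\setminus\{0\}$, so $\tilde x_1(1)>x_1(1)$, a contradiction.

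\emph{Step 3: if $u$ has an essential limit $u_0$ at $0$, then $x$ vanishes at some positive time.} The reaction is orthogonal to $x$. So, where $x\ne0$,
\[
\tfrac d{dt}|x|=\<b+u,\alpha_+e_++\alpha_-e_-\>,\qquad\alpha_\pm\ge0,\quad1\le\alpha_++\alpha_-\le2/\sqrt3 .
\]
Since $\<b+u,e_\pm\>\le\varepsilon_\pm\le1.1\,w$, we obtain $|x(t)|\le1.3\int_0^tw=0.13\,e^{-1/t}$.

The vector $u_0$ differs from $e_+$ or from $e_-$. Suppose that it differs from $e_-$, the other case being symmetric. Then $\<b+u,e_-\>$ is bounded above by a negative constant near $0$. Choose small $t_0<t_1$ with $1/t_0-1/t_1=2\pi/3$ and $\sin(1/t)\le-1/2$ on $[t_0,t_1]$. On this interval both products $\<b+u,e_\pm\>$ are at most $-0.4\,w$. If $x$ had no zero there, we would have
\[
|x(t_1)|\le\big(0.13-0.04\,(e^{2\pi/3}-1)\big)e^{-1/t_0}<0,
\]
which is absurd. Steps 2 and 3 together prove the proposition.
\end{proof}

\section{Conclusions}

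Under $(H_1)$--$(H_4)$, the information lost when the adjoint vector vanishes can be recovered by normalizing the approximate multipliers locally in time. The examples show that three features of our statements cannot be avoided: the restarts in Theorem \ref{main}, the choice of a minimizer in Theorem \ref{select}, and a restriction on the boundary in Theorem \ref{bang}(i).

Some limitations remain. Condition (b) carries no information if the control does not affect the velocity in some direction spanned by the active normals. If the multiplier defining the final value vanishes on $[0,T)$, we assert no transversality condition for the other members of the family. We do not know whether the family in Theorem \ref{select} can be made complete when $m>1$. Finally, our proof does not cover minimizers of nonconvex problems which cease to be minimizers after relaxation.

\end{document}
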